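# LIMIT DYNAMICS OF THE PROXIMAL POINT ALGORITHM FOR $P_0$ COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how proximal point iterates can move along the solution set of a $P_0$ problem while they approach it. Let the parameters be nondecreasing, at least one, and unbounded. For every continuous piecewise affine self-map $T$ of $[0,1]^d$, we construct a $P_0$ linear complementarity problem whose solution set is a polytope and for which, from suitable starting points, $d$ coordinates of the iterates follow $T$ with one-step errors tending to zero. The problem does not depend on the parameters. With a uniform notion of following, linear problems yield exactly the piecewise affine maps and nonlinear problems exactly the continuous ones. For one linear problem, every nonempty compact subset of the cube is the accumulation set of these coordinates for some starting point, and no regular averaging method converges from all starting points. If the parameters may be chosen, one linear problem traces every sequence in $[0,1]$, but none traces every sequence in $[0,1]^2$.

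**Keywords:** accumulation points; linear complementarity problems; $P_0$-functions; piecewise affine maps; proximal point algorithm

**Mathematics Subject Classification (2020)** 90C33, 47J25, 65K15, 37N40

## 1. Introduction

The proximal point algorithm (PPA) of Martinet (1970) and Rockafellar (1976) and the Tikhonov regularization method are two basic ways of regularizing a variational inequality. For a solvable monotone problem in $\mathbb R^n$, the PPA converges to a solution whenever its parameters stay away from zero.

Both methods remain well defined for $P_0$ problems. When the solution set $S$ of a $P_0$ complementarity problem is nonempty and bounded, the Tikhonov trajectory approaches $S$ (Facchinei & Kanzow, 1999), and it converges for polynomial data (Sznajder & Gowda, 1999). Yamashita, Imai, and Fukushima (2001) obtained global and, under further conditions, superlinear convergence results for a proximal method in this class. For generalized $P_0$ problems with $S$ nonempty and bounded, Tran, Pham, and Huynh (2023, Theorem 3.2) proved that the proximal iterates $x_k$ are bounded and $\operatorname{dist}(x_k,S)\to0$, provided that the parameters satisfy

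$$\rho_k\to\infty,\qquad \|x_{k-1}\|/\rho_k\to0. \tag{1}$$

They asked whether some condition on the parameters gives convergence of $\{x_k\}$.

Their theorem controls the motion towards $S$. This paper asks *which motions along $S$ are possible*. Individual nonconvergent examples are known for other nonmonotone classes. Grimmer, Lu, Worah, and Mirrokni (2020) found cycles in minimax problems. Brito, Lara, and Yuan (2026) found iterates that approach a circle of zeros without converging, for an operator that is not a $P_0$-function. We know of no description of the possible motions for $P_0$ problems.

We show that, for nondecreasing parameters tending to infinity, $P_0$ linear complementarity problems (LCPs) realize exactly the continuous piecewise affine dynamical systems on a cube, in the sense of Definition 2.3.1. Nonlinear problems realize exactly the continuous ones. In our constructions (1) holds and $S$ is a convex polytope. We also determine how many coordinates of an LCP can be steered arbitrarily by the parameters, and give an equation in $\mathbb R^4$ that answers the question of Tran et al. in the negative. The idea of prescribing the dynamics within a restricted class of systems goes back to Smale (1976). Andrade, Frongillo, and Piliouras (2021) applied it to replicator dynamics on finite time intervals. Here one problem must serve for all times and for all such parameter sequences, however fast they grow.

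Section 2 collects definitions and tools. Section 3 contains the constructions and the main results, and Section 4 lists some open questions.

## 2. Preliminaries

Norms are Euclidean unless stated otherwise. Inequalities and positive parts $x_+$ are taken componentwise, $\mathbf 1$ is the vector of ones, and $P_C$ is the projection onto a closed convex set $C$.

### 2.1. $P_0$ complementarity problems

Let $K=\{x\in\mathbb R^n:x\ge\ell\}$. The problem $\mathrm{VI}(K,F)$ is to find $x$ with

$$0\le x-\ell\ \perp\ F(x)\ge0 .$$

A translation brings it to the standard form $\ell=0$ and merely translates the proximal iterates.

**Definition 2.1.1.** (Moré & Rheinboldt, 1973) A map $F:\mathbb R^n\to\mathbb R^n$ is a *$P_0$-function* if for all $x\ne y$ there is an index $i$ with $x_i\ne y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$.

We call $\mathrm{VI}(K,F)$ a *$P_0$ problem* if $F$ is a continuous $P_0$-function, and a *$P_0$ LCP* if $F$ is also affine. These are generalized $P_0$ problems with one-dimensional factors. A *proximal step* from $x$ with parameter $\rho>0$ is a solution $x'$ of

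$$0\le x'-\ell\ \perp\ F(x')+(x'-x)/\rho\ge0. \tag{2}$$

The components of $F(x')+(x'-x)/\rho$ are called the *rows* of (2). The PPA obtains $x_k$ from $x_{k-1}$ by a step with parameter $\rho_k$.

**Proposition 2.1.1.** *For a $P_0$ problem, (2) has a unique solution, and this solution depends continuously on $x$.*

Existence and uniqueness are Theorem 3.1 of Tran et al. (2023). Continuity follows by applying the upper semicontinuity theorem of Ravindran and Gowda (2000) to the natural map of (2); see Lemma 2.3.1 and Theorem 2.3.1 of Tran et al. Thanks to uniqueness, we may compute a step by exhibiting a point that satisfies (2).

**Lemma 2.1.1.** *(a) If $M+\Lambda$ is nonsingular for every positive diagonal matrix $\Lambda$, then $x\mapsto Mx+q$ is a $P_0$-function.*

*(b) Let the variables be divided into ordered groups. Suppose that the components of $F$ in each group do not depend on later groups and, for fixed earlier groups, form a $P_0$-function of their own group. Then $F$ is a $P_0$-function.*

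*Proof.* (a) By connectedness, $\det(M+\Lambda)>0$ for all such $\Lambda$. Letting some diagonal entries tend to $0$ and the others to $\infty$ shows that all principal minors of $M$ are nonnegative. This is equivalent to the assertion (Fiedler & Pták, 1966).

(b) Use the first group in which two given points differ. ∎

**Lemma 2.1.2.** *Suppose that $\langle H\zeta,\zeta\rangle\ge\alpha\|\zeta\|^2$ for all $\zeta$, with $\alpha>0$, and let $\Lambda$ be a nonnegative diagonal matrix. The problems $0\le\zeta\perp H\zeta+q\ge0$ and $0\le\zeta'\perp(H+\Lambda)\zeta'+q'\ge0$ have unique solutions, and*

$$\alpha\|\zeta'-\zeta\|\le\|q'-q\|+\|\Lambda\zeta\|.$$

*Proof.* Positive definite LCPs are uniquely solvable (Cottle, Pang, & Stone, 1992). Complementarity gives $\langle\zeta'-\zeta,(H+\Lambda)(\zeta'-\zeta)+\Lambda\zeta+q'-q\rangle\le0$, and the estimate follows. ∎

### 2.2. Piecewise affine maps

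A map is *piecewise affine* if it is continuous and agrees at each point with one of finitely many affine maps. The representation of such maps by LCPs is classical (Eaves & Lemke, 1981). We need the following form of it.

**Lemma 2.2.1.** *Let $G:\mathbb R^d\to\mathbb R^d_+$ be piecewise affine. There are an integer $N$, matrices $D,B,C$ and a vector $b$, where $C$ and $b$ have nonnegative entries, such that:*

*(i) the form $\|v\|^2+\langle\eta,D\eta-Bv\rangle$ is positive definite on $\mathbb R^d\times\mathbb R^N$;*

*(ii) for every $v$, the solution $\eta(v)$ of $0\le\eta\perp D\eta-Bv-b\ge0$ satisfies $C\eta(v)=G(v)$.*

*Proof.* Each component of $G$ is a finite maximum of finite minima of affine functions (Ovchinnikov, 2002). Since $\max(s,t)=s+(t-s)_+$ and $\min(s,t)=s-(s-t)_+$, we can compute $G=G_+$ by a finite list $\eta_1,\dots,\eta_N$. Here $\eta_1=1$, every later entry is the positive part of a linear function of $v$ and the earlier entries, and the last $d$ entries form $G(v)$. Let $C$ select these last entries.

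Thus $\eta=(L\eta+Bv+b)_+$, where $L$ is strictly lower triangular and $b\ge0$. This is the LCP in (ii) with $D=I-L$.

Multiplying the rows of $(D,B,b)$ by positive numbers preserves the solution. For $W=\operatorname{diag}(t^i)$ we have $W^{1/2}(I-L)W^{-1/2}\to I$ as $t\downarrow0$, so $W(I-L)$ is positive definite for small $t$. Multiplying $(D,B,b)$ by this $W$, and then by a sufficiently small positive number, gives (i). ∎

### 2.3. Realization of a dynamical system

Let $Q=[0,1]^d$, and let $u_k$ denote the first $d$ coordinates of $x_k$. A parameter sequence is *admissible* if $1\le\rho_1\le\rho_2\le\cdots$ and $\rho_k\to\infty$. The sequences constructed in Remark 3.1 of Tran et al. (2023) are admissible when $\rho_1\ge1$.

**Definition 2.3.1.** A $P_0$ problem *realizes* a map $T:Q\to Q$ if there is an affine family of starting points $x_0(a)\in K$, $a\in Q$, with $u_0=a$, for which the errors

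$$E_k=\sup_{a\in Q}\|u_k-T(P_Q(u_{k-1}))\|,\qquad k\ge1,$$

have the following properties:

(i) $E_k\to0$ for every admissible sequence;

(ii) $\sup_kE_k\to0$ as $\rho_1\to\infty$, uniformly over admissible sequences.

These are one-step errors. The sequence $\{u_k\}$ is not required to stay near the exact orbit of $a$.

## 3. Limit dynamics of the proximal point algorithm

Our problems contain a *clock*, which visits the four corners of a square in turn, and four *registers*. At each step the clock empties one register. The multiplier that empties it is about $1/\rho_k$ times its content. We apply a positively homogeneous version of $T$ to this multiplier and feed the result to the next register. The proximal step multiplies the result by $\rho_k$, so the unknown parameter cancels.

Indices of corners and registers are taken modulo 4. Put $e_0=-e_2=(1,0)$, $e_1=-e_3=(0,1)$, and

$$c_j=e_{j-1}+e_j,\qquad h_j(z)=4-2\langle c_j,z\rangle,\qquad R=\begin{bmatrix}1&2\\-2&1\end{bmatrix}.$$

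The $c_j$ are the corners of $[-1,1]^2$, and $c_j-c_{j-1}=2e_j$. The function $h_j$ is nonnegative on the square, vanishes at $c_j$, and is at least 4 at the other corners.

The clock has variables $z,p\in\mathbb R^2$ and $\lambda\in\mathbb R^4$, with bounds $z,p\ge-2\cdot\mathbf 1$ and $\lambda\ge0$. Its components are

$$F_z=-p,\qquad F_p=R\sum_i\lambda_ie_i,\qquad F_{\lambda_i}=1-\langle e_i,z\rangle. \tag{3}$$

It describes a particle with momentum $p$ in a square whose walls push obliquely, as in the reflection problems of Harrison and Reiman (1981). We say that the clock is *in state $(j,r)$* if

$$\|z-c_j\|\le\tfrac1{25},\qquad\|rp-2e_j\|\le\tfrac2{25},\qquad\lambda\in[0,1]^4.$$

**Lemma 3.1.** *(a) The clock is a $P_0$ LCP. Its solutions are the points with $z\in[-1,1]^2$, $p=0$ and $\lambda=0$.*

*(b) Let the clock be in state $(j-1,r)$, let $\rho\ge r\ge75$, and put $\theta=\rho/r$. After a step with parameter $\rho$ it is in state $(j,\rho)$, and*

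$$\rho p'=z'-z,\qquad\|z'-c_j\|\le3/\rho,\qquad\lambda'_{j+1}=\lambda'_{j+2}=0,\qquad\rho^2\|\lambda'\|\le3\theta, \tag{4}$$

$$\Big|\rho^2\lambda_j'-\frac{4\theta-2}5\Big|\le\|z-c_{j-1}\|+\theta\|rp-2e_{j-1}\|+\frac3\rho. \tag{5}$$

*In particular, $|h_j(z')|\le9/\rho$, and $h_i(z')\ge4-9/\rho$ for $i\ne j$.*

*Proof.* (a) Let $M$ be the matrix of (3), and let $(M+\Lambda)(z,p,\lambda)=0$ with $\Lambda$ positive diagonal. Then $p=\Lambda_zz$ and $\sum\lambda_ie_i=\Gamma z$ for a positive diagonal matrix $\Gamma$. Hence $\Lambda_p\Lambda_zz+R\Gamma z=0$. Since $\langle Rw,w\rangle=\|w\|^2$, the inner product with $\Gamma z$ gives $z=0$, and then $p=0$ and $\lambda=0$. Lemma 2.1.1(a) applies.

At a solution, $F_\lambda\ge0$ puts $z$ in the square. Its lower bound is therefore inactive, so $p=0$. The lower bound of $p$ is then inactive too, so $F_p=0$, that is, $\lambda_i=\lambda_{i+2}$. As $F_{\lambda_i}+F_{\lambda_{i+2}}=2$, we get $\lambda=0$. Conversely, all the stated points are solutions.

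(b) The equations are invariant under quarter turns, and our candidate will satisfy $\|z'\|,\|p'\|<2$. We may therefore take $j=1$. Put $\bar w=(\lambda_0,\lambda_1)$ and define $w\in\mathbb R^2$ by

$$(\rho^2R+\rho^{-1}I)w=z-c_1+\rho p+\bar w/\rho.$$

The right side equals $(2\theta,-2)+(z-c_0)+\theta(rp-2e_0)+\bar w/\rho$, whose norm is at most $(2\sqrt2+4/25)\theta\le3\theta$. Hence $\|w\|\le3\theta/\rho^2\le1$ and $\|w-\bar w\|\le3$. Moreover,

$$\rho^2w=\Big(\frac{2\theta+4}5,\frac{4\theta-2}5\Big)+R^{-1}\Big(z-c_0+\theta(rp-2e_0)+\frac{\bar w-w}\rho\Big).$$

Both entries of the first vector are at least $2\theta/5$. The second vector has norm at most $4\theta/25$, because $\|R^{-1}\|<1$. Thus $w>0$. Set

$$z'=c_1+(w-\bar w)/\rho,\qquad p'=p-\rho Rw,\qquad\lambda'=(w,0,0).$$

The definition of $w$ gives $\rho p'=z'-z$. The rows of $z,p,\lambda_0,\lambda_1$ vanish, and those of $\lambda_2,\lambda_3$ are at least $2-4/\rho>0$. Finally, $\|z'-c_1\|\le3/\rho\le1/25$ and $\|\rho p'-2e_1\|\le2/25$. So this point is the proximal step, and all the assertions follow. ∎

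Now let $T:Q\to Q$ be continuous, and put

$$G(v)=\mathbf 1+T(P_Q(v-\mathbf 1))\in[1,2]^d .$$

We add to the clock the variables $v^i,\mu^i,u\in\mathbb R^d$, with bounds $v^i\ge-\mathbf 1$, $\mu^i\ge0$ and $u\ge-5\cdot\mathbf 1$. The coordinates of $u$ are listed first in $x$. The new components are

$$F_{v^i}=\mu^i-f^{i-1},\qquad F_{\mu^i}=h_i(z)\mathbf 1-v^i,\qquad F_u=u+\mathbf 1-\sum_iv^i. \tag{6}$$

The inflows $f^i$ are defined in one of two ways.

*The nonlinear problem.* Put $s_i=\frac12\langle e_i,p\rangle_+$. Let $f^i=s_iG(\mu^i/s_i)$ if $s_i>0$, and $f^i=0$ otherwise. These functions are continuous because $G$ is bounded and continuous.

*The linear problem.* If $T$ is piecewise affine, take $D,B,C,b$ from Lemma 2.2.1. Add variables $\eta^i\in\mathbb R^N_+$ and put

$$f^i=C\eta^i,\qquad F_{\eta^i}=D\eta^i-B\mu^i+C^{\top}\mu^{i+1}-\tfrac12\langle e_i,p\rangle b. \tag{7}$$

The term $C^\top\mu^{i+1}$ secures the $P_0$ property. It will vanish at the steps at which $\eta^i$ is needed. For the nonlinear problem, all references to $\eta$ below are to be omitted.

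**Lemma 3.2.** *Both problems are $P_0$ problems. Their solution set is the polytope given by*

$$z\in[-1,1]^2,\qquad p=0,\ \lambda=0,\ \mu=0,\ \eta=0,\qquad-\mathbf 1\le v^i\le h_i(z)\mathbf 1,\qquad u=\sum_iv^i-\mathbf 1.$$

*Proof.* We apply Lemma 2.1.1(b) to the groups $(z,p,\lambda)$, $(v,\mu,\eta)$ and $u$. Only the middle group needs an argument.

In the linear problem, consider the linear map

$$H(\mu,\eta)=\big((\mu^i-C\eta^{i-1})_i,\ (D\eta^i-B\mu^i+C^\top\mu^{i+1})_i\big).$$

The terms containing $C$ cancel in its quadratic form, which therefore equals $\sum_i(\|\mu^i\|^2+\langle\eta^i,D\eta^i-B\mu^i\rangle)$. Hence $H$ is positive definite. Add a positive diagonal matrix $\Lambda$ to the matrix of the middle group. A vector in the kernel of the sum satisfies

$$v=\Lambda_\mu\mu,\qquad H(\mu,\eta)+(\Lambda_v\Lambda_\mu\mu,\Lambda_\eta\eta)=0,$$

so it is zero. Lemma 2.1.1(a) applies.

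In the nonlinear problem, fix the clock variables. Some $s_{j-1}$ is zero. Order the pairs $(v^i,\mu^i)$ as $i=j,j+1,j+2,j+3$. The components of each pair do not depend on later pairs, and they are affine with a skew-symmetric matrix in their own pair. Lemma 2.1.1(b) applies again.

At a solution, the clock variables are as in Lemma 3.1(a). If a component of $\mu^i$ is positive, the same component of $v^i$ equals $h_i(z)>-1$, so that component of $F_{v^i}$ vanishes. Thus $\langle\mu,F_v\rangle=0$, and also $\langle\eta,F_\eta\rangle=0$. Since $p=0$, we obtain $\langle H(\mu,\eta),(\mu,\eta)\rangle=0$ in the linear problem and $\|\mu\|^2=0$ in the nonlinear one. So $\mu=0$ and $\eta=0$. The remaining conditions are exactly the stated conditions on $v$ and $u$. ∎

We next compute one step.

**Lemma 3.3.** *For each of the two problems there are $\kappa\ge1$ and $\delta>0$ with the following property. Let $x\in K$ have its clock in state $(j-1,r)$, and let $\rho\ge r\ge75$. Suppose that*

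$$v^j\in[\tfrac12,\tfrac52]^d,\qquad v^i\in[-\tfrac12,\tfrac12]^d\quad(i\ne j),\qquad\Delta:=\|z-c_{j-1}\|+\|\mu\|+\|\eta\|+1/\rho\le\delta.$$

*Then, for some $\tilde v$ with $\|\tilde v-v^j\|\le\kappa\Delta$, the step with parameter $\rho$ satisfies*

$$\|v'^{\,j}\|+\|\mu'\|+\|\eta'\|\le\kappa/\rho,$$

$$\|v'^{\,j+1}-v^{j+1}-G(\tilde v)\|\le\kappa\Delta,\qquad\|v'^{\,i}-v^i\|\le\kappa\Delta\quad(i=j+2,\,j+3).$$

*Proof.* The constants in $O(\cdot)$ depend only on the problem, and $\delta$ is taken sufficiently small. The clock does not depend on the other variables, so Lemma 3.1 applies to it. In particular,

$$\tfrac12\langle e_i,\rho p'\rangle=\langle e_i,e_j\rangle+O(\Delta). \tag{8}$$

We look for $x'$ with $\mu'^{\,i}=m^i/\rho$, where $m^i=0$ for $i\ne j$. Write $\varphi^i=\rho f^i(x')$ and set

$$v'^{\,i}=v^i-m^i+\varphi^{i-1}. \tag{9}$$

Then the rows of $v$ vanish, and the row of $\mu^j$ is

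$$A=(1+\rho^{-2})m^j-\varphi^{j-1}-v^j+h_j(z')\mathbf 1-\mu^j/\rho.$$

We claim that $m^j$ and $\eta'$ can be chosen so that $A=0$, the conditions in (2) for $\eta$ hold, and

$$m^j=v^j+O(\Delta)>0,\qquad\varphi^j=G(\tilde v)+O(\Delta),\qquad\varphi^i=O(\Delta)\quad(i\ne j), \tag{10}$$

with $\tilde v=v^j+O(\Delta)$.

In the nonlinear problem, (8) gives $\rho s_j=1+O(\Delta)$ and $\rho s_i=O(\Delta)$ for $i\ne j$, where the $s_i$ are evaluated at $p'$. The vectors $\varphi^i=\rho s_iG(0)$, $i\ne j$, do not depend on $m^j$. We solve $A=0$ for $m^j$ and take $\tilde v=m^j/(\rho s_j)$. This gives (10).

In the linear problem, put $\eta'^{\,i}=\xi^i/\rho$, so that $\varphi^i=C\xi^i$. Let $(m^j,\xi)$ solve the LCP

$$0\le m^j\perp A\ge0,$$

$$0\le\xi^i\perp(D+\rho^{-1}I)\xi^i-Bm^i+C^\top m^{i+1}-\tfrac12\langle e_i,\rho p'\rangle b-\eta^i\ge0\qquad(i=0,\dots,3).$$

Compare it with the LCP

$$0\le m^j\perp m^j-C\xi^{j-1}-v^j\ge0,$$

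$$0\le\xi^i\perp D\xi^i-Bm^i+C^\top m^{i+1}-\langle e_i,e_j\rangle b\ge0\qquad(i=0,\dots,3).$$

The matrix of the second LCP is a principal submatrix of $H$, so it is positive definite. Its solution is $m^j=v^j$, $\xi^j=\eta(v^j)$ and $\xi^i=0$ for $i\ne j$. Indeed, the right sides for $\xi^{j+1},\xi^{j+2},\xi^{j+3}$ are then $0$, $b$ and $C^\top v^j$, which are nonnegative. This solution is bounded for $v^j\in[\frac12,\frac52]^d$.

The first LCP differs from the second by a nonnegative diagonal matrix of norm at most $1/\rho$ and by a constant vector of size $O(\Delta)$. Lemma 2.1.2 gives (10) with $\tilde v=v^j$. Since $m^j>0$, we have $A=0$. The claim is proved.

From $A=0$ and (9),

$$v'^{\,j}=h_j(z')\mathbf 1+m^j/\rho^2-\mu^j/\rho=O(1/\rho).$$

The other asserted estimates follow from (9), (10) and the boundedness of $m^j$ and $\xi$. They imply $-\mathbf 1<v'^{\,i}\le3\cdot\mathbf 1$ for all $i$. For $i\ne j$, the row of $\mu^i$ is $h_i(z')\mathbf 1-v'^{\,i}-\mu^i/\rho$, which is therefore positive. Finally, the row of $u$ vanishes at

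$$u'=\frac{u+\rho\,(\sum_iv'^{\,i}-\mathbf 1)}{1+\rho}\ge-5\cdot\mathbf 1. \tag{11}$$

Thus our candidate satisfies (2). ∎

**Theorem 3.1.** *Let $T:Q\to Q$.*

*(a) $T$ is realized by a $P_0$ LCP if and only if it is piecewise affine.*

*(b) $T$ is realized by a $P_0$ problem if and only if it is continuous.*

*In both cases the problem can be chosen so that its solution set $S$ is a nonempty polytope and the iterates are bounded, uniformly over $a\in Q$ and admissible sequences. In particular, (1) holds and $\operatorname{dist}(x_k,S)\to0$. In case (a) one can also arrange that $E_k\le\kappa_0/\rho_{\max\{k-3,1\}}$, with $\kappa_0$ independent of the admissible sequence.*

*Proof.* *Sufficiency.* Take the linear problem in case (a) and the nonlinear problem in case (b). Put $\kappa'=\kappa(\kappa+4)$, and fix $\bar\rho\ge\max\{75,(\kappa+4)/\delta,8\kappa'\}$. Define $x_0(a)$ by

$$u=a,\qquad v^1=a+\mathbf 1,\qquad z=c_0,\qquad p=2e_0/\bar\rho,$$

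with all other variables zero. Its clock is in state $(0,\bar\rho)$. Assume first that $\rho_1\ge\bar\rho$, and write $\rho_k=\rho_1$ for $k\le0$.

We prove by induction that Lemma 3.3 applies at step $k$ with $j=k$ and $\Delta\le(\kappa+4)/\rho_{k-1}$, and that

$$\|v_k^{k-l}\|\le\frac{(l+1)\kappa'}{\rho_{k-l}}\qquad(l=0,1,2), \tag{12}$$

$$\|v_k^{k+1}-G(\tilde v_k)\|\le\frac{4\kappa'}{\rho_{k-3}},\qquad\|\tilde v_k-v_{k-1}^k\|\le\frac{\kappa'}{\rho_{k-1}}. \tag{13}$$

Inequality (12) holds for $k=0$, and the lemma applies at step 1 with $\Delta=1/\rho_1$.

Suppose that the lemma applies at step $k$ with the stated bound on $\Delta$, and that (12) holds for $k-1$. The first estimate of the lemma gives (12) for $l=0$. Its last estimate, with (12) for $k-1$, gives the cases $l=1,2$. Its remaining estimates give (13), because $v_{k-1}^{k+1}=v_{k-1}^{k-3}$ has norm at most $3\kappa'/\rho_{k-3}$.

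By the choice of $\bar\rho$, (12) and (13) put the registers in the ranges required at step $k+1$. By (4) and Lemma 3.3, the value of $\Delta$ at that step is at most $(3+\kappa+1)/\rho_k\le\delta$. This completes the induction.

By (11), $\{u_k\}$ is uniformly bounded, and hence so is $\{x_k\}$. From (11) and (12),

$$u_k+\mathbf 1=v_k^{k+1}+O(1/\rho_{k-2})\qquad(k\ge0).$$

Using this at $k$ and at $k-1$, together with (13), we obtain

$$E_k\le\kappa_1/\rho_{k-3}+\omega(\kappa_1/\rho_{k-3}),$$

where $\kappa_1$ is a constant and $\omega$ is the modulus of continuity of $G$. The map $G$ is uniformly continuous, and it is Lipschitz in case (a).

Finally, replace $F$ by $\bar\rho F$. This preserves $S$ and the $P_0$ property, and has the effect of multiplying every parameter by $\bar\rho$. The conclusions then hold for all admissible sequences. Boundedness gives (1), and the theorem of Tran et al. quoted in Section 1 gives $\operatorname{dist}(x_k,S)\to0$.

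*Necessity.* The maps $a\mapsto u_1$ are continuous by Proposition 2.1.1. They converge uniformly to $T$ as $\rho_1\to\infty$, so $T$ is continuous.

For an LCP in $\mathbb R^n$, prescribe for each coordinate which side of (2) vanishes. The pairs $(a,x_1)$ with a given prescription form a compact convex set. Thus the graph of $a\mapsto u_1$ is a union of at most $2^n$ compact convex sets.

By the Blaschke selection theorem, along some sequence $\rho_1\to\infty$ each of these sets is either always empty or converges in the Hausdorff metric. Hence the graph of $T$ is a union of at most $2^n$ convex sets. A convex subset of a graph contains no vertical segment, so it lies in the graph of an affine map. Therefore $T$ is piecewise affine. ∎

**Remark 3.1.** The behavior persists near the chosen starting points. If $x_0\in K$ is sufficiently close to $x_0(a)$, the induction works with the convention $\rho_k=\bar\rho$ for $k\le0$. So the one-step errors tend to zero on a relatively open subset of $K$ that does not depend on the admissible sequence.

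In Theorem 3.1 the parameters have no asymptotic influence on the rule followed by $\{u_k\}$. We next determine how many coordinates they can control.

**Theorem 3.2.** *(a) There are a $P_0$ LCP in $\mathbb R^{25}$ whose solution set is a nonempty polytope, a point $x_0$, and a constant $\kappa_0$ with the following property. For every sequence $\{y_k\}$ in $[0,1]$, the admissible parameters $\rho_k=\prod_{i=1}^k(5y_i+7)/4$ generate bounded iterates whose first coordinate satisfies $|u_k-y_k|\le\kappa_0/\rho_k$.*

*(b) For every $P_0$ LCP in $\mathbb R^n$, $n\ge2$, there is a periodic sequence $\{y_k\}$ in $[0,1]^2$ such that no starting point and no positive parameters make the first two coordinates satisfy $u_k-y_k\to0$.*

*Proof.* (a) By a *tank* with inflow $f$ and capacity $g$ we mean two scalar variables $\alpha,\nu\ge0$ with

$$F_\alpha=\nu-f,\qquad F_\nu=\nu-\alpha+g,$$

where $f$ and $g$ are affine in earlier variables. We call $\alpha$ its level. With $f\ge0$ and $g$ evaluated at $x'$, and with $\sigma=\alpha+\rho f$, a step reads

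$$\alpha'=(\sigma-\rho\nu')_+,\qquad\nu'=\frac{(\nu+\rho(\alpha'-g))_+}{1+\rho}.$$

For $\rho\ge1$ it follows that

$$\alpha'\le\min\{\sigma,(g+2\sigma/\rho)_+\},\qquad\nu'\le\max\{\nu,\alpha'-g\},\qquad\alpha'=\sigma\ \text{ if }g\ge\sigma+\nu/\rho. \tag{14}$$

For the first inequality, note that $\alpha'>0$ implies $\alpha'-g\le2\nu'\le2\sigma/\rho$.

For each $j$, attach two tanks to the clock. The first has level $\alpha^j$, inflow $\lambda_j$ and capacity $10\langle e_j,p\rangle$. The second has level $w^j$, inflow $\alpha^j$ and capacity $h_{j+1}(z)$. Add a first coordinate $u\ge-1$ with $F_u=u+1-\sum_jw^j$.

The matrix of a tank is positive semidefinite, so Lemma 2.1.1(b) shows that we have a $P_0$ LCP. The solutions of a tank with $f=0$ and $g\ge0$ are given by $\nu=0$ and $0\le\alpha\le g$. Hence the solution set is a nonempty polytope.

Start from $z=c_0$ and $p=2e_0/\bar\rho$, with all other variables zero. Take $\rho_0=\bar\rho\ge75$ and $\rho_k/\rho_{k-1}=(5y_k+7)/4\in[7/4,3]$. The constants below do not depend on $\bar\rho$ or on $\{y_k\}$.

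Fix $j$, and let $k\equiv j\pmod 4$. By (4), the inflow of the first tank is at most $9/\rho^2$ at steps $k$ and $k+1$, where $\rho$ is the current parameter, and it is zero at steps $k+2$ and $k+3$. By (4) and (5), its value at step $k$ is $(y_k+1+O(1/\rho_k))/\rho_k^2$. The capacity has absolute value at most $21/\rho$. It is at least $19/\rho_k$ at step $k$ and at most $-19/\rho_{k+2}$ at step $k+2$.

Suppose that $\alpha^j_{k-1}=0$ and that the variable $\nu$ of this tank is at most 1. Then (14) gives

$$\rho_k\alpha_k^j=y_k+1+O(1/\rho_k),\qquad\rho_{k+1}\alpha^j_{k+1}\le36,\qquad\alpha^j_{k+2}=\alpha^j_{k+3}=0.$$

The bound $\nu\le1$ persists, since $\alpha'-g\le57/75$ at each of these steps.

For the second tank, suppose that $w^j_{k-1}\le1/2$ and $\nu\le4$. If $\bar\rho$ is large, (14) and the bounds on $h_{j+1}$ in Lemma 3.1 give

$$w_k^j=w_{k-1}^j+y_k+1+O(1/\rho_k)\le3,\qquad w^j_{k+3}\le w^j_{k+2}\le w^j_{k+1}\le\frac{9+2\cdot39}{\rho_{k+1}}\le\frac12.$$

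The bound $\nu\le4$ persists as well.

The same upper bounds hold in the initial incomplete cycle, which starts from zero. By induction they hold in every cycle. Since consecutive parameters have ratio at most 3, we get $\sum_jw^j_k=y_k+1+O(1/\rho_k)$. As in (11), it follows that $u_k=y_k+O(1/\rho_k)$. Replacing $F$ by $\bar\rho F$ proves (a).

(b) Let $l=n+1$. The map $(x_0,\rho_1,\dots,\rho_l)\mapsto(u_1,\dots,u_l)\in\mathbb R^{2l}$ is semialgebraic by (2). Semialgebraic maps do not increase dimension, and taking closures preserves it (Bochnak, Coste, & Roy, 1998, Section 2.8). So the closure of the image $X$ has dimension at most $n+l<2l$.

Choose $(y_1,\dots,y_l)\in[0,1]^{2l}$ at positive distance from $X$, and extend it periodically. Any $l$ consecutive terms $u_{k+1},\dots,u_{k+l}$ of any run form a point of $X$. Hence $u_k-y_k\not\to0$. ∎

The following variant of the clock shows that no condition on the parameters, monotone or not, guarantees convergence to a solution for generalized $P_0$ problems with bounded solution sets.

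**Example 1.** Consider the unconstrained case $K=\mathbb R^4$. Put $g(t)=t-P_{[-1,1]}(t)$ and

$$F(z_1,z_2,p_1,p_2)=(-p_1,\,-p_2,\,g(z_2),\,-g(z_1)).$$

The solution set is $S=[-1,1]^2\times\{0\}$.

Suppose that two points violate the $P_0$ condition, and consider their differences in the cyclic order $z_1,p_1,z_2,p_2$. A nonzero difference forces the next one to be nonzero. The sign is preserved, except in passing from $p_1$ to $z_2$, where it is reversed. One turn of the cycle gives a contradiction, so $F$ is a $P_0$-function.

*If $x_0\notin S$, no sequence of positive parameters makes the PPA converge to a solution.* Indeed, suppose that $x_k\to(z^*,0)\in S$. By symmetry under quarter turns we may assume $z^*\ge0$. The iteration is

$$z_k=z_{k-1}+\rho_kp_k,\qquad p_k=p_{k-1}+\rho_k(-g(z_{k,2}),\,g(z_{k,1})).$$

Consider only large $k$, for which $g(z_{k,1})\ge0$ and $g(z_{k,2})\ge0$. Then $p_{k,1}$ is nonincreasing with limit zero, so it is nonnegative. Hence $z_{k,1}$ is nondecreasing with limit at most 1, and $g(z_{k,1})=0$. It follows that $p_{k,2}$ is constant, hence zero, and that $z_{k,2}=z_2^*$. So $p_{k,1}$ is also constant, hence zero, and $x_k\in S$. Since $x_{k-1}=x_k+\rho_kF(x_k)$, going backwards gives $x_0\in S$.

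We return to the accumulation points, which are known to be solutions under (1).

**Corollary 3.1.** *For every $d$ there are a $P_0$ LCP whose solution set is a nonempty polytope, and a segment $\Sigma\subset K$, with the following properties. For every admissible sequence, the iterates starting in $\Sigma$ are bounded, and:*

*(a) each nonempty compact set $A\subset Q$ is the set of accumulation points of $\{u_k\}$ for some $x_0\in\Sigma$;*

*(b) for each sequence $\{\beta_k\}$ in $\{0,1\}^d$ there is $x_0\in\Sigma$ with $u_k-\beta_k\to0$;*

*(c) for each regular (that is, limit-preserving) summation matrix $(\pi_{ki})$ there is $x_0\in\Sigma$ for which the averages $\sum_i\pi_{ki}x_i$ do not converge.*

Part (c) covers the Cesàro averages and the averages weighted by the parameters.

*Proof.* Let $T_1,\dots,T_s$ be the following self-maps of $Q\times Q$, where $\beta$ ranges over $\{0,1\}^d$:

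$$(u,w)\mapsto(u,(w+\beta)/2),\qquad(u,w)\mapsto(\beta,w),\qquad(u,w)\mapsto(w,w).$$

They are nonexpansive in the maximum norm. Put $\gamma=1/(2s+1)$ and $I_i=[(2i-1)\gamma,2i\gamma]$ for $1\le i\le s$. Let $\tau:[0,1]\to[0,1]$ be piecewise affine, with value 0 at the left end and value 1 at the right end of every $I_i$. With a componentwise maximum, define

$$T(u,w,t)=\Big(\max_i\big(T_i(u,w)-\gamma^{-1}\operatorname{dist}(t,I_i)\mathbf 1\big)_+,\ \tau(t)\Big).$$

This is a piecewise affine self-map of $[0,1]^{2d+1}$, equal to $(T_i(u,w),\tau(t))$ for $t\in I_i$. Realize it by Theorem 3.1(a). After multiplying $F$ by a constant, we have $E_k\le\varepsilon_k<\gamma$ for every admissible sequence, where $\varepsilon_k$ is a fixed positive multiple of $1/\rho_{\max\{k-3,1\}}$. Let $\Sigma=\{x_0(0,0,t_0):t_0\in[0,1]\}$, and fix the parameters.

We claim that for any indices $i_1,i_2,\dots$ there is $t_0$ such that $t_{k-1}\in I_{i_k}$ for all $k\ge1$. Each $t_k$ is a continuous function of $t_0$. Put $J_0=I_{i_1}$, and suppose that $t_{k-1}$ maps a compact interval $J_{k-1}$ onto $I_{i_k}$. On $J_{k-1}$, the function $t_k$ then takes a value below $\gamma$ and a value above $1-\gamma$. So it maps some compact subinterval $J_k$ onto $I_{i_{k+1}}$. Any point of $\bigcap J_k$ proves the claim. For this point,

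$$\|(u_k,w_k)-T_{i_k}(P_{Q\times Q}(u_{k-1},w_{k-1}))\|\le\varepsilon_k. \tag{15}$$

Choosing the maps $(u,w)\mapsto(\beta_k,w)$ gives (b). Part (c) follows from (b) and Steinhaus' theorem that every regular matrix fails to sum some sequence of zeros and ones (see Connor, 1985).

For (a), choose a sequence $\{y_l\}$ in $A$ whose set of accumulation points is $A$. Put $k_1=0$, $N_l=\lceil\varepsilon_{k_l}^{-1/2}\rceil$ and $k_{l+1}=k_l+N_l+1$. After step $k_l$, choose $N_l$ maps of the first kind whose composition sends every $w\in Q$ into a dyadic cube of side $2^{-N_l}$ containing $y_l$. Then choose the map $(u,w)\mapsto(w,w)$.

Along an exact orbit of these maps, $u$ is constant for $N_l$ steps and then moves into that dyadic cube. By (15) and nonexpansiveness, during this block the iterates stay within $(N_l+1)\varepsilon_{k_l}$, in the maximum norm, of the exact orbit of $P_{Q\times Q}(u_{k_l},w_{k_l})$. Since $(N_l+1)\varepsilon_{k_l}\to0$ and $N_l\to\infty$, we obtain

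$$\max_{k_{l+1}\le k<k_{l+2}}\|u_k-y_l\|\to0 .$$

This proves (a). ∎

## 4. Conclusion

For a $P_0$ problem, approach to the solution set is compatible with any continuous dynamics in a chosen group of coordinates, even when the solution set is a polytope. For admissible parameters and in the sense of Definition 2.3.1, linear problems produce precisely the piecewise affine dynamics. Their Tikhonov trajectories nevertheless converge, so the two regularization methods behave very differently on the same problems. The following questions remain open.

(Q1) What is the least dimension of a $P_0$ LCP with a bounded solution set that has property (b) of Corollary 3.1 for $d=1$?

(Q2) Corollary 3.1 concerns a coordinate projection of the accumulation set. Which compact subsets of $\mathbb R^n$ are full accumulation sets of proximal sequences satisfying (1)?
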